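# Inventory Placement and Online Fulfillment in Balanced Metric Networks: A Sharp $T^{1/6}$ Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint inventory placement and online fulfillment of a single item. Every demand region has its own warehouse, shipping costs form a metric, a common lost-sale cost exceeds every shipping cost, and total inventory equals the number $T$ of i.i.d. orders. For each fixed network with at least three locations, we prove that the best achievable minimum-inventory regret, in the worst case over arrival probabilities, has order $T^{1/6}$. If all arrival probabilities must be at least a small number $\epsilon$, the order is $\min\{T^{1/6},\epsilon^{-1/2}\}$. The lower bound applies to every placement and every policy. Score-based fulfillment, with a fixed tie-breaking rule, attains it from the placement proportional to mean demand, with a constant polynomial in the number of locations. On the same networks, an imposed placement can force regret of order $\sqrt T$. For locations on a line, a second policy achieves order $T^{1/6}$ with no dependence on the number of locations. This rate is tight when there are at least $T^{1/3}$ equally spaced and equally likely locations.

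## 1. Introduction

A retailer that ships from several locations must decide where to hold stock and which location should serve each order. Arlotto, Keskin and Wei (2024) evaluate these decisions together through the *minimum-inventory regret*. This metric compares an online policy at its best placement with a clairvoyant fulfillment policy at its own best placement. They show that probabilistic fulfillment can have regret $\Omega(\sqrt T)$ over $T$ periods, whereas score-based fulfillment has regret at most
$$c_{\max}\frac{J^2(I+1)^2}{\lambda_{\min}^2}\bigl(1+2\log(2J)\bigr).$$
Here $I$ is the number of warehouses, $J$ is the number of regions, $c_{\max}$ is the largest cost, and $\lambda_{\min}$ is the smallest arrival probability.

This bound deteriorates as soon as one region becomes rare. Its proof also applies to every placement, so it gains nothing from the freedom to choose one. We ask how much that freedom can improve the guarantee. For arbitrary costs there is little to gain. With one warehouse there is nothing to place, and the multisecretary example of Arlotto and Gurvich (2019) has regret of order $1/\lambda_{\min}\asymp\sqrt T$.

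The answer changes when costs are distances and each region can hold stock, as in ship-from-store systems. For such networks, with at least three locations and total stock equal to total demand, we determine the worst-case order of the regret. Choosing the placement lowers it from $\sqrt T$ to $T^{1/6}$, and lowers the dependence on rare regions to $\lambda_{\min}^{-1/2}$. Score-based fulfillment achieves both rates, and no combination of placement and policy improves either one.

To see where the exponent comes from, consider two busy locations and a third with arrival probability $\epsilon$. A good placement leaves the third location short by about $\sqrt{\epsilon T}$ units at worst. Sourcing these units is difficult mainly when both busy locations have a surplus, which has probability about $\sqrt\epsilon$. In that event, the last $\epsilon^{-2}$ periods force about $1/\epsilon$ mistakes, provided that $\sqrt{\epsilon T}\ge1/\epsilon$. The expected loss is $\epsilon^{-1/2}$, and it peaks at $\epsilon=T^{-1/3}$.

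The rate also arises when all regions are equally likely. We show that it is the exact order of the regret on a finely and uniformly divided line.

### 1.1. Literature Review

Arlotto and Gurvich (2019), Vera and Banerjee (2020) and Vera et al. (2021) establish horizon-independent regret for a given inventory, with constants that depend on the arrival probabilities. Besbes et al. (2022) obtain a range of exponents below $1/2$ for the multisecretary problem, determined by the shape of the value distribution near its gaps. Our exponent is a worst case over distributions and results from the placement decision. Govindarajan et al. (2021), Epstein and Ma (2024) and Foussoul and Goyal (2024) study placement with online fulfillment through heuristics or multiplicative guarantees.

Our model is also a form of stochastic online metric matching in which the servers can be positioned. Gupta et al. (2019), Kanoria (2021) and Balkanski et al. (2023) give constant competitive ratios on trees or in Euclidean settings. Fakcharoenphol et al. (2026) and Fan and Kang (2026) do so for general metrics. In our setting, a constant ratio yields an additive bound of order $\sqrt T$. Chen et al. (2023) and Yang and Yu (2024) prove total regret $O(\sqrt T)$ on the line, which is tight when supply cannot be chosen. We are not aware of an earlier $T^{1/6}$ upper or lower bound for the minimum-inventory regret.

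We borrow several techniques. Compensated coupling is due to Vera and Banerjee (2020). Separating placements near mean demand from those far from it follows Arlotto et al. (2024), as does the use of flow sensitivity. Our comparisons of flows and prices are versions of classical arguments (Granot and Veinott, 1985; Murota, 2003). The symmetry argument for placement is in the spirit of Anderson (1955), and tracking inventory per remaining order goes back at least to Jasin and Kumar (2012). On the line, we use the fact, familiar from analyses of greedy matching, that no shipment passes an available unit.

## 2. Joint Inventory Placement and Online Demand Fulfillment Model

A *metric network* has locations $[J]=\{1,\dots,J\}$, $J\ge2$, each of which is both a warehouse and a demand region. Serving region $j$ from warehouse $i$ costs $c_{ij}$, where $(c_{ij})$ is a metric. Let $\underline c$ and $\bar c$ be the smallest and largest distances between distinct locations. Rejecting an order costs $c_{\bullet j}=c_{\max}>\bar c$.

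A placement is a vector $\kappa\in\mathbb Z_+^J$ with total at most $\gamma$. One order arrives in each of $T$ periods, independently, from region $j$ with known probability $\lambda_j>0$. We write $D(t)$ for the indicator vector of the period-$t$ order and set $Z=\sum_tD(t)$. A policy $\pi$, possibly randomized, serves or rejects each order without seeing later ones. Its total cost is $c^\pi(\kappa,D)$.

Unless stated otherwise, the network is *balanced*: $\gamma=T$. This is the only difficult case of the scaling $\gamma=\theta T$ with $\theta$ fixed. For $\theta\ne1$, placing $\lfloor\theta\lambda_jT\rfloor$ units at $j$ and serving only locally costs at most $c_{\max}J(1+1/(4|\theta-1|))$ more than the unavoidable $c_{\max}(T-\gamma)^+$. This follows from $(x-a)^+\le x^2/(4a)$.

### 2.1. Deterministic Demand Fulfillment Problem

For inventory $\kappa$ and demand $z$, let
$$F(\kappa,z)=\min_{x\ge0}\Bigl\{\sum_{i\in[J]\cup\{\bullet\}}\sum_{j\in[J]}c_{ij}x_{ij}:\ \sum_ix_{ij}=z_j,\ \ \sum_jx_{ij}\le\kappa_i\ \ (i\in[J])\Bigr\}.\tag{1}$$

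It is convenient to merge each warehouse with its region. Let $V=[J]\cup\{\bullet\}$, join all ordered pairs of distinct nodes by arcs, and set $c_{j\bullet}=0$. Flow on $(j,\bullet)$ represents unused stock. Extend any $b\in\mathbb R^J$ by $b_\bullet=-\sum_jb_j$, and put $\|b\|=\frac12\sum_{i\in V}|b_i|$. Then $|b(S)|\le\|b\|$ for all $S\subseteq V$, where $b(S)=\sum_{i\in S}b_i$.

Write $\partial f$ for the vector of net inflows of a flow $f\ge0$. The minimum cost of a flow with $\partial f=b$ is
$$\Phi(b)=\max\{\nu\cdot b:\ \nu_\bullet=0,\ \nu_j-\nu_i\le c_{ij}\text{ for all arcs }(i,j)\}.$$
Let $\nu(b)$ be the lexicographically largest maximizer. Its entries, which we call prices, lie in $[0,c_{\max}]$.

To break primal ties, fix rationally independent arc weights in $(1,2)$. Let $x(b)$ be the minimum-cost flow of least weight. It is unique because no signed cycle has weight zero. No location has both inflow and outflow under $x(b)$, since a shortcut would lower the weight without raising the cost. Hence $x(z-\kappa)$, together with $x_{jj}=\min\{\kappa_j,z_j\}$, solves (1), and $F(\kappa,z)=\Phi(z-\kappa)$.

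On the subspace $\sum_{j\in[J]}b_j=0$, optimal flows avoid $\bullet$. There $\Phi$ is a norm, and $\underline c\|b\|\le\Phi(b)\le\bar c\|b\|$.

### 2.2. Minimum-Inventory Regret

**Definition 2.1** (Arlotto et al., 2024). The *fixed-inventory regret* of $\pi$ at $\kappa$ is $\mathbb E[c^\pi(\kappa,D)]-\mathbb E[F(\kappa,Z)]$. Let $\kappa^{\rm off}$ minimize $\mathbb E[F(\kappa,Z)]$ over placements, and set
$$\mathrm{Reg}(\kappa,\pi)=\mathbb E[c^\pi(\kappa,D)]-\mathbb E[F(\kappa^{\rm off},Z)].$$
The *minimum-inventory regret* of $\pi$ is $\mathrm{Reg}(\pi)=\min_\kappa\mathrm{Reg}(\kappa,\pi)$.

Extra units can always be ignored. We may therefore assume that $\kappa^{\rm off}$, and every placement in a lower bound, has total $T$. With $u_j=\lambda_1+\dots+\lambda_j$ and $u_0=0$, the *proportional placement* is
$$\kappa^{\rm pr}_j=\lfloor u_jT\rfloor-\lfloor u_{j-1}T\rfloor .$$
It has total $T$, and $|\kappa_j^{\rm pr}-\lambda_jT|<1$.

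## 3. Fulfillment Policies and Their Regret

### 3.1. Arbitrary Policies

Our first result limits what any placement and policy can achieve. Part (b) provides the comparison with an imposed placement.

**Theorem 3.1.** *Fix a balanced metric network with $J\ge3$, labeled so that $c_{12}=\bar c$. There are $\alpha,\epsilon_0>0$, depending only on the cost matrix, with the following properties. Let $\epsilon\le\epsilon_0$, $\lambda_3=\dots=\lambda_J=\epsilon$ and $\lambda_1,\lambda_2\ge1/4$.*

*(a) If $T\ge\epsilon^{-3}$, then $\mathrm{Reg}(\pi)\ge\alpha\epsilon^{-1/2}$ for every policy $\pi$.*

*(b) If $\lambda_1=\lambda_2$ and $T=(2J+6)\lceil\epsilon^{-2}\rceil$, then every policy has fixed-inventory regret at least $\alpha/\epsilon$ at $\kappa=(T/2,T/2,0,\dots,0)$. This quantity has order $\sqrt T$.*

### 3.2. Score-Based Fulfillment Policy (SF)

When $m$ orders remain, including the current one, SF takes two steps.

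1. Solve (1) with the current inventory and demand $m\lambda$, using the solution selected in Section 2.1.
2. For an order from region $j$, choose an option $i\in V$ that maximizes $x_{ij}$. The option $\bullet$ means rejection.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds for every metric network, every $\lambda$ and every $T$. At any integer placement with $\kappa_j\ge\lfloor\lambda_jT\rfloor$ for all $j$, whatever its total, the fixed-inventory regret of SF is at most*
$$C\,c_{\max}J^{10}\min\{T^{1/6},\lambda_{\min}^{-1/2}\}.$$
*If the network is balanced, $\mathrm{Reg}(\kappa^{\rm pr},\mathrm{SF})$ satisfies the same bound.*

Applying Theorem 3.1(a) with $\max\{\epsilon,T^{-1/3}\}$ in place of $\epsilon$ shows that the two theorems match.

**Corollary 3.3.** *Fix a balanced metric network with $J\ge3$. For all sufficiently small $\epsilon\ge0$ and all sufficiently large $T$,*
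$$\sup_{\lambda:\lambda_{\min}\ge\epsilon}\ \inf_\pi\mathrm{Reg}(\pi)\ \asymp\ \sup_{\lambda:\lambda_{\min}\ge\epsilon}\mathrm{Reg}(\mathrm{SF})\ \asymp\ \min\{T^{1/6},\epsilon^{-1/2}\},$$
*with constants that depend only on the cost matrix.*

### 3.3. Nearest-Stock Fulfillment Policy (NF)

Suppose that $c_{ij}=|p_i-p_j|$ for points $p_1<\dots<p_J$. When $m$ orders remain and the current one comes from region $j$, NF draws $U_m$ uniformly from $(u_{j-1},u_j]$ and proceeds as follows.

1. If warehouse $j$ has stock, serve the order locally.
2. Otherwise, let $H$ be the total stock to the left of $j$. Use the nearest stocked warehouse on the left if $U_m\le H/m$, and the nearest one on the right otherwise.

If the initial stock totals $T$, the required warehouse always exists.

**Theorem 3.4.** *There are absolute constants $C,\alpha>0$ such that the following hold for balanced networks on a line.*

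*(a) For all locations, all $\lambda$ and all $T$, $\ \mathrm{Reg}(\kappa^{\rm pr},\mathrm{NF})\le C(p_J-p_1)T^{1/6}$.*

*(b) If $p_j=j/J$, $\lambda_j=1/J$, $c_{\max}\ge2$ and $\min\{J,T\}\ge C$, then $\mathrm{Reg}(\pi)\ge\alpha\min\{T^{1/6},J^{1/2}\}$ for every policy $\pi$.*

## 4. Regret Analysis

We index time by the number of orders remaining. *Decision $m$* is made when $m$ orders remain, the current one included. Let $\kappa^m$ be the inventory just before it, and let $Z^m$ be the demand vector of these $m$ orders. Put
$$\delta^m=Z^m-m\lambda,\qquad b^m=Z^m-\kappa^m,\qquad \hat b^m=m\lambda-\kappa^m .$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

We first control the placement. Lemma A.1 shows that every placement of total $T$ satisfies
$$\mathbb E[F(\kappa,Z)]-\mathbb E[F(\kappa^{\rm pr},Z)]\ \ge\ \mathbb E\bigl[(\Phi(\kappa-\lambda T)-\Phi(\delta^T))^+\bigr]-3\bar cJ.\tag{2}$$
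Thus $\kappa^{\rm pr}$ is within $3\bar cJ$ of the offline optimum, and moving far from it has a quantifiable cost.

### 4.1. Minimum-Inventory Regret Analysis for Arbitrary Policies

We work in the setting of Theorem 3.1, with $\epsilon$ sufficiently small. The symbol $\alpha$ denotes positive constants that depend only on the cost matrix. Set
$$n=\lceil\epsilon^{-2}\rceil,\qquad y=\kappa-\lambda T,\qquad \zeta=\delta^T-\delta^n .$$
The vector $\zeta$ is the centered demand of the first $T-n$ periods.

We begin with a situation in which mistakes cannot be avoided. We then show that every placement either reaches this situation often enough or is already costly offline.

**Proposition 4.1.** *Let $\kappa$ have total $T$. Let $\mathcal E$ be the event that $\zeta_j-y_j<-(J+1)\sqrt n$ for $j=1,2$ and $\zeta_j-y_j>(J+1)\sqrt n$ for $j\ge3$. Every policy has fixed-inventory regret at least $\alpha\,\mathbb P(\mathcal E)/\epsilon$ at $\kappa$.*

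*Proof.* Condition on a history of the first $T-n$ periods that lies in $\mathcal E$, and let $\ell$ be the number of rejections so far. The remaining stock totals $n+\ell$. Since $(\lambda_1+\lambda_2)n=n-(J-2)\epsilon n$ and $\epsilon n\le2\sqrt n$, some $h\in\{1,2\}$ satisfies
$$\kappa^n_h\le\lambda_hn+(J-2)\sqrt n+\ell .$$
Consider the event
$$(J-1)\sqrt n\le\delta^n_h\le J\sqrt n,\qquad \sum_{k\ge3}|\delta_k^n|\le\sqrt n .\tag{3}$$
The first condition has probability bounded away from zero by the Berry–Esseen theorem. The second fails with probability at most $J\sqrt\epsilon$ by Markov's inequality. Hence (3) has conditional probability at least $\alpha$.

On (3), at least $\sqrt n-\ell$ of the remaining orders from region $h$ are not served locally. Over the whole horizon, rejections and nonlocal shipments into regions 1 and 2 therefore number at least $\sqrt n$.

We now price these actions. On (3), $\|\delta^n\|_\infty\le(J+1)\sqrt n$. Thus $b=Z-\kappa=\zeta+\delta^n-y$ is negative at locations 1 and 2 and positive at all other locations. Let $\nu=\nu(b)$, and pair each rejected order with an unused unit. The policy's cost minus $\Phi(b)$ is a sum of nonnegative terms:

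- a shipment from $i$ to $j$ contributes $c_{ij}-\nu_j+\nu_i$;
- a rejection at $j$, paired with a unit at $i$, contributes $c_{\max}-\nu_j+\nu_i\ge c_{\max}-\bar c$.

The offline flow ships from 1 to some $k\ge3$. Hence $\nu_1+c_{1k}=\nu_k\le\nu_2+c_{2k}$, which gives $\nu_1-\nu_2\le c_{12}-\underline c$. A shipment from 2 to 1 therefore contributes at least $\underline c$.

Each $i\ge3$ receives offline flow from 1 or 2, so $\nu_i$ equals $\nu_1+c_{1i}$ or $\nu_2+c_{2i}$. In the first case, a shipment from $i$ to 1 contributes $2c_{1i}$. In the second, it contributes at least $c_{12}+\nu_2-\nu_1\ge\underline c$. Shipments into region 2 are symmetric.

The excess cost is thus at least $\min\{\underline c,c_{\max}-\bar c\}\sqrt n$ on (3), and it is nonnegative on every path. Q.E.D.

*Proof of Theorem 3.1.* For (a), let $\sigma=\sqrt{\epsilon T}$. Then $\sigma\ge1/\epsilon\ge\sqrt n/2$ and $n\le T/2$. We use the following estimate, proved in Lemma A.2. Let $\xi$ be the centered demand of between $T/2$ and $T$ periods. For fixed reals $a_j<a_j'$,
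$$\mathbb P\bigl(a_j\sigma\le\xi_j\le a_j'\sigma\text{ for all }j\ge2\bigr)\ge\alpha\sqrt\epsilon,\tag{4}$$
where $\alpha$ and the required smallness of $\epsilon$ also depend on these reals.

Suppose first that $\|y\|_\infty>\sigma$, so that $\Phi(y)\ge\underline c\sigma$. We have $\Phi(\delta^T)\le\bar c\sum_{j\ge2}|\delta_j^T|$. By (4), $\Phi(\delta^T)\le\underline c\sigma/2$ with probability at least $\alpha\sqrt\epsilon$. Inequality (2) then gives
$$\mathrm{Reg}(\kappa,\pi)\ge\alpha\sigma\sqrt\epsilon-3\bar cJ\ge\alpha\epsilon^{-1/2}-3\bar cJ,$$
which suffices for small $\epsilon$.

Suppose instead that $\|y\|_\infty\le\sigma$, and put $A=4J+10$. By (4), with probability at least $\alpha\sqrt\epsilon$,
$$\zeta_2\in[-A\sigma/2,\,-A\sigma/2+\sigma],\qquad \zeta_k\in[A\sigma,(A+1)\sigma]\quad(k\ge3).$$
The coordinates of $\zeta$ sum to zero, so $\zeta_1\le-A\sigma/2$ as well. Since $(J+1)\sqrt n+\|y\|_\infty\le(2J+3)\sigma$, the event $\mathcal E$ occurs. Proposition 4.1 bounds the fixed-inventory regret, and hence $\mathrm{Reg}(\kappa,\pi)$, from below by $\alpha\epsilon^{-1/2}$.

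For (b), we have $y_1=y_2\ge(J+3)\sqrt n$ and $y_k\le-(J+3)\sqrt n$ for $k\ge3$. Thus $\mathcal E$ occurs whenever $|\zeta_2|\le\sqrt n/2$ and $\sum_{k\ge3}|\zeta_k|\le\sqrt n/2$. Because $T/n$ is constant, this has probability at least $\alpha$, by the argument used for (3). Proposition 4.1 completes the proof. Q.E.D.

### 4.2. Minimum-Inventory Regret Analysis of Score-Based Fulfillment

Relabel the locations so that $\lambda_1$ is the largest probability. A decision is *local* if it uses the region's own warehouse. Otherwise it uses an arc $e=(i,j)$, possibly with $i=\bullet$, and $b^{m-1}=b^m-\partial e$, where $\partial e=\mathbf e_j-\mathbf e_i$.

By compensated coupling, the fixed-inventory regret is $\sum_m\mathbb E[\Delta_m]$. Here $\Delta_m=0$ for a local decision, and otherwise duality gives
$$\Delta_m=c_{ij}+\Phi(b^{m-1})-\Phi(b^m)\le c_{ij}-\nu_j(b^{m-1})+\nu_i(b^{m-1})\le2c_{\max}.\tag{5}$$
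Since SF chooses the largest of $J+1$ scores, a nonlocal decision satisfies
$$x_e(\hat b^m)\ge\lambda_jm/(2J).\tag{6}$$

For $k\ge2$, define
$$v_k=\mathbf e_k-\mathbf e_1,\qquad \psi_k=\nu_k-\nu_1,\qquad \mathrm{osc}_k(b,r)=\psi_k(b+rv_k)-\psi_k(b-rv_k).$$
Lemma A.3 establishes the following facts.

- **(F1)** $|x_e(b)-x_e(b')|\le\|b-b'\|$ for every arc $e$.
- **(F2)** If $x_e(b)\ge1$, then $x(b-\partial e)$ is $x(b)$ with one unit removed from $e$.
- **(F3)** If a flow $f\ge0$ uses only arcs with $x_e(b)>0$, then $\nu(b+\partial f)=\nu(b)$.
- **(F4)** If $b'-b$ is a multiple of $v_k$, then every difference $\nu_j-\nu_i$ changes by at most $|\psi_k(b')-\psi_k(b)|$.
- **(F5)** If $\|p\|\le r$, then $\psi_k(b-rv_k)\le\psi_k(b+p)\le\psi_k(b+rv_k)$.
- **(F6)** If $X$ is the demand of $q$ periods and $r\ge1$, then $\mathbb E[\mathrm{osc}_k(b+X,r)]\le Cc_{\max}r/\sqrt{\lambda_kq}$.

The proof has three steps. We first show that SF makes few nonlocal decisions. We then show that its prices late in the horizon are offline prices of a slightly perturbed version of the original problem. Finally, (F6) shows that the randomness of early orders makes these prices stable on average.

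Let $s_j=\max\{1,\sqrt{\lambda_jT}\}$, and define
$$M_j=1+\max_{\mathcal I}\sum_{t\in\mathcal I}(D_j(t)-\lambda_j),$$
where $\mathcal I$ ranges over intervals of periods, including the empty interval.

**Lemma 4.2.** *If decision $m$ is nonlocal and concerns region $j$, then $\lambda_jm\le2M_j$. At most $3M_j$ decisions for region $j$ are nonlocal.*

*Proof.* Initially $\hat b_j^T<1$. Warehouse $j$ ships to another region only when $\hat b_j<0$, and immediately afterward $\hat b_j<1$. In every other period $t$, $\hat b_j$ increases by at most $D_j(t)-\lambda_j$. Thus $\hat b^m_j\le M_j$ for all $m$.

For a nonlocal decision, the score rule gives
$$\hat b^m_j\ge x_e(\hat b^m)\ge x_{jj}=\kappa_j^m=\lambda_jm-\hat b_j^m .$$
Hence $\lambda_jm\le2M_j$. From the first such decision onward, region $j$ generates at most $\lambda_jm+M_j\le3M_j$ orders. Q.E.D.

We may assume $T\ge8$. Fix $n\ge1$ with $n+1\le T/2$. We study decision $n+1$, which occurs in period $t=T-n$.

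Let $q=\lfloor T/4\rfloor$, $B_1=\{1,\dots,q\}$ and $B_2=[T]\setminus(B_1\cup\{t\})$. For $B\in\{B_1,B_2\}$, put
$$S^B(m)=\sum_{s\in B,\ s>T-m}(D(s)-\lambda),\qquad \Gamma_B=1+\sum_j\Bigl(\max_m\frac{|S_j^B(m)|}{s_j}+\max_{m\ge n}\frac{\sqrt n\,|S^B_j(m)|}{m}\Bigr).$$
Set $\Gamma=\max_B\Gamma_B$ and $\omega=\Gamma/\sqrt n$.

Doob's and Rosenthal's inequalities bound the $L^6$ norm of $\max_{m\le N}|S_j^B(m)|$ by $C\max\{1,\sqrt{\lambda_jN}\}$. We apply this with $N=T$ for the first maximum, and on the dyadic ranges $[2^rn,2^{r+1}n]$ for the second. Adding back the omitted period $t$, we obtain
$$\|\Gamma\|_{L^6}\le CJ,\qquad M_j\le4\Gamma s_j,\qquad \|\delta^m\|\le\omega m\ \text{ and }\ \omega m\ge1\quad(m\ge n).\tag{7}$$
Considering $\lambda_jT\ge1$ and $\lambda_jT<1$ separately also gives
$$\lambda_jn\le8\Gamma s_j\quad\Longrightarrow\quad s_j\le8\Gamma T/n.\tag{8}$$

For $A\subseteq\{2,\dots,J\}$, define
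$$b_A=\hat b^n+\sum_{k\in A}\delta_k^nv_k,\qquad \beta_A=Z-\kappa-\sum_{k\ge2,\ k\notin A}\delta_k^nv_k .$$
The vectors $b_A$ interpolate between $\hat b^n$ and $b^n$. The vectors $\beta_A$ do not depend on the policy. Finally, let
$$\rho=\min\{\sqrt T\,n^{-1/4},\,T/n\},\qquad R(\Gamma)=96J^{5/2}\Gamma^2\rho .$$

**Proposition 4.3.** *On every sample path there is a vector $p$ with $\|p\|\le R(\Gamma)$ such that $\nu(b_A)=\nu(\beta_A+p)$ for all $A$.*

*Proof.* Let the flow $f$ count the nonlocal decisions $m>n$ on each arc. Then $\beta_A=b_A+\partial f$. Let $f'$ be the part of $f$ that serves regions $l$ with $\lambda_l\ge20J^3\omega$. We claim that $x_e(b_A)>0$ on every arc used by $f'$.

Call a region $l$ *frequent* if $\lambda_l\ge4J\omega$. Suppose that decision $m>n$ uses arc $e$ for a frequent region. By (6), (7) and (F1),
$$x_e(b^m)\ge2\omega m-\omega m\ge1 .$$
By (F2), this decision changes the offline flow only on $e$. A decision for any other region changes the offline flow on each arc by at most one, by (F1). Among the last $m$ orders, at most $4J^2\omega m+\omega m\le5J^2\omega m$ come from regions that are not frequent.

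Now take an arc $e$ used by $f'$, and let $m>n$ be the smallest index of a decision that uses it. The preceding observations give
$$x_e(b^n)\ge10J^2\omega m-\omega m-1-5J^2\omega m\ge3\omega m .$$
Since $\|b_A-b^n\|\le2\omega n$, the claim follows from (F1).

By (F3), $\nu(b_A)=\nu(\beta_A+p)$ with $p=-\partial(f-f')$. It remains to count the decisions in $f-f'$. A region $l$ that contributes to this flow satisfies $\lambda_l<20J^3\omega$. By Lemma 4.2 and (7), it also satisfies $\lambda_ln\le8\Gamma s_l$. The first inequality and (8) together imply $s_l\le8J^{3/2}\Gamma\rho$. Each such region contributes at most $3M_l\le12\Gamma s_l$ decisions, so $\|p\|\le R(\Gamma)$. Q.E.D.

**Proposition 4.4.** *For $n\ge1$ with $n+1\le T/2$,*
$$\mathbb E[\Delta_{n+1}]\le2c_{\max}\sum_j\lambda_j\mathbf 1\{\lambda_jn<4J\}+Cc_{\max}J^{17/2}\min\Bigl\{n^{-3/4},\frac{\sqrt T}{n^{3/2}}\Bigr\}\min\Bigl\{1,\frac{J^3}{\lambda_{\min}\sqrt n}\Bigr\}.$$

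*Proof.* Let $j$ be the region of the current order. By (5), the first term covers the case $\lambda_jn<4J$.

Suppose that $\lambda_jn\ge4J$ and that the decision uses arc $e$. Since $\|\hat b^{n+1}-\hat b^n\|\le1$, (6) and (F1) give $x_e(\hat b^n)\ge\lambda_jn/(4J)$. Define
$$L=\{k\ge2:\ |\delta^n_k|\le\lambda_jn/(4J^2)\}.$$
Then $x_e(b_L)>0$, so $e$ has zero reduced cost at the prices $\nu(b_L)$.

Move from $b_L$ to $b^n$ by adding the missing indices in increasing order, and write $A_k=L\cup\{2,\dots,k-1\}$. By (F4), Proposition 4.3 and (F5), adding $k$ changes the reduced cost of $e$ by at most $\mathrm{osc}_k(\beta_{A_k},R(\Gamma)+|\delta_k^n|)$. Let $\mathbf 1_{jk}(\Gamma)$ be the indicator that
$$\lambda_jn\le8\Gamma s_j\qquad\text{and}\qquad|\delta^n_k|>\lambda_jn/(4J^2).$$
Lemma 4.2 and (5) now yield
$$\Delta_{n+1}\mathbf 1\{\lambda_jn\ge4J\}\le\sum_{k\ge2}\mathbf 1_{jk}(\Gamma)\,\mathrm{osc}_k\bigl(\beta_{A_k},R(\Gamma)+|\delta_k^n|\bigr).\tag{9}$$

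The right side is nonnegative, and $\Gamma$ equals one of the two variables $\Gamma_B$. We may therefore replace it by the sum of its values at $\Gamma_{B_1}$ and $\Gamma_{B_2}$.

For the first of these terms, condition on all orders outside periods $q+1,\dots,2q$. For the second, condition on all orders outside $B_1$. In either case, $j$, $\Gamma_B$, $\delta^n$ and $A_k$ are fixed, while $\beta_{A_k}$ is a fixed vector plus the demand of $q\ge T/8$ periods. Apply (F6), then use $\Gamma_B\le\Gamma$ and the independence of $j$ from $(\Gamma,\delta^n)$. The expectation of (9) is at most
$$Cc_{\max}\sum_{j}\sum_{k\ge2}\mathbb E\Bigl[\mathbf 1_{jk}(\Gamma)\,\frac{\lambda_j(R(\Gamma)+|\delta_k^n|)}{\sqrt{\lambda_kT}}\Bigr].\tag{10}$$

When $\mathbf 1_{jk}(\Gamma)=1$, (7) and (8) give
$$\lambda_jn\le4J^2|\delta_k^n|\le4J^2\Gamma\sqrt n,\qquad \lambda_jn\le64\Gamma^2T/n .$$
A minimum is at most a geometric mean, so $\min\{\sqrt n,T/n\}\le\rho$. Consequently,
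$$\lambda_j(R(\Gamma)+|\delta_k^n|)\le CJ^{9/2}\Gamma^2\rho\,|\delta_k^n|/n,\qquad \lambda_{\min}\sqrt n\le4J^2\Gamma .$$
Since $\mathbb E[(\delta_k^n)^2]\le\lambda_kn$, the Cauchy–Schwarz inequality bounds (10) by
$$Cc_{\max}J^{13/2}\frac{\rho}{\sqrt{nT}}\,\bigl\|\Gamma^2\mathbf 1\{\lambda_{\min}\sqrt n\le4J^2\Gamma\}\bigr\|_{L^2}.$$
By (7), the last norm is at most $CJ^2\min\{1,J^3/(\lambda_{\min}\sqrt n)\}$. Substituting the value of $\rho$ finishes the proof. Q.E.D.

*Proof of Theorem 3.2.* Doob's inequality gives $\mathbb E[M_j^2]\le Cs_j^2$. By Lemma 4.2, the number of nonlocal decisions $m>T/2$ for region $j$ is at most
$$3M_j\mathbf 1\{\lambda_jT\le4M_j\}\le12M_j^2/s_j^2 .$$
These decisions, together with decision 1, contribute at most $Cc_{\max}J$ to the regret.

For the other decisions, sum Proposition 4.4 over $n$. Its first term contributes at most $Cc_{\max}J^2$. For its second term, we use
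$$\sum_{n\ge1}\min\{n^{-3/4},\sqrt Tn^{-3/2}\}\le CT^{1/6},\qquad \sum_{n\ge1}n^{-3/4}\min\{1,a/\sqrt n\}\le C\sqrt a,$$
with $a=J^3/\lambda_{\min}$. This proves the fixed-inventory bound. The bound on $\mathrm{Reg}(\kappa^{\rm pr},\mathrm{SF})$ follows from (2) with $\kappa=\kappa^{\rm off}$. Q.E.D.

### 4.3. Minimum-Inventory Regret Analysis on a Line

*Cut $k$* separates locations $1,\dots,k$ from the others. For a placement of total $T$,
$$F(\kappa,Z)=\sum_{k<J}(p_{k+1}-p_k)\,|Z_{\le k}-\kappa_{\le k}|,$$
where the subscript denotes a partial sum. The smallest medians of $Z_{\le k}$ are nondecreasing in $k$. They therefore define a placement that minimizes every expected summand.

A median of a binomial distribution lies between the floor and the ceiling of its mean (Kaas and Buhrman, 1980). Thus $\kappa^{\rm pr}$ loses at most $p_J-p_1$ offline, and Theorem 3.4(a) reduces to the following proposition.

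**Proposition 4.5.** *Under NF started from $\kappa^{\rm pr}$, the expected number of shipments across any cut $k$ is at most $\mathbb E|Z_{\le k}-\kappa^{\rm pr}_{\le k}|+CT^{1/6}$.*

Fix $k$ and write $u=u_k$. We use only that every interval of locations has initial stock within one of its mean demand. By reflection, we may therefore assume $u\le1/2$.

The variables $U_m$ are independent and uniform on $(0,1]$. Let $H_m=\kappa^m_{\le k}$ and $G_m=H_m-mu$. Let $\chi_m$ be $1$, $-1$ or $0$ according as decision $m$ crosses the cut rightward, leftward or not at all. The definition of NF gives
$$\chi_m=1\ \Rightarrow\ u<U_m\le H_m/m,\qquad \chi_m=-1\ \Rightarrow\ H_m/m<U_m\le u.\tag{11}$$

Just before decision $m$, let $a,\dots,k$ and $k+1,\dots,b$ be the maximal runs of empty warehouses on the two sides of the cut. Either run may be empty. Set $\ell_m=u_b-u_{a-1}$. A crossing requires an order from one of these runs, so its conditional probability is at most $\min\{|G_m|/m,\ell_m\}$.

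**Lemma 4.6.** *For all $m$, $\mathbb E[\ell_m]\le CT/m^2$. If $T\ge8$, $m\le T/2$ and $x\ge0$, then*
$$\mathbb P(|G_m|\le x)\le C\frac{x+T/m}{\sqrt{uT}},\qquad \mathbb E[\ell_m\mathbf 1\{|G_m|\le x\}]\le C\frac T{m^2}\cdot\frac{x+T/m}{\sqrt{uT}} .$$

*Proof.* Split the $T-m$ earlier decisions into two sets $B$ whose sizes differ by at most one. For each, define
$$S_B(v)=\sum_{s\in B}(\mathbf 1\{U_s\le v\}-v),\qquad \Lambda_B=1+2\sup_{v\in[0,1]}\Bigl\{|S_B(v)-S_B(u)|-\frac m4|v-u|\Bigr\}.$$
Lemma A.4 gives $\mathbb E[\Lambda_B^2]\le C(T/m)^2$. Let $\Lambda=\max_B\Lambda_B$ and $X=\sum_{s>m}\chi_s$.

If warehouse $b+1$ exists, it has had stock throughout, so no shipment has crossed cut $b$ rightward. Hence $X$ is at most the past demand of $k+1,\dots,b$ minus their initial stock. The same reasoning applies on the left. We obtain
$$X\le\Lambda-\frac m2(u_b-u),\qquad -X\le\Lambda-\frac m2(u-u_{a-1}).$$
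It follows that $|X|\le\Lambda$ and $\ell_m\le4\Lambda/m$, which proves the first assertion.

Next, $G_m=Y-X$ with $Y=G_T-\sum_BS_B(u)$. For $r\in\{0,1\}$,
$$\Lambda^r\mathbf 1\{|G_m|\le x\}\le\sum_B\Lambda_B^r\mathbf 1\{|Y|\le x+\Lambda_B\}.$$
Condition on the variables in $B$. The other set has at least $T/8$ elements, so $Y$ is a shifted and reflected binomial variable whose point masses are at most $C/\sqrt{uT}$. The expectation of each summand is thus at most $C\,\mathbb E[\Lambda_B^r(x+\Lambda_B)]/\sqrt{uT}$. The remaining assertions follow. Q.E.D.

*Proof of Proposition 4.5.* Let $\bar G_m=H_m-Z^m_{\le k}$ be the remaining offline flow across the cut. Then $\bar G_{m-1}=\bar G_m-\chi_m$ and $\bar G_0=0$. The number of crossings minus $|\bar G_T|$ is therefore twice the number of *errors*, meaning decisions with $\chi_m\ne0$ and $\chi_m\bar G_m\le0$.

By (11), an error implies $|G_m|\le d_m$, where
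$$d_m=\Bigl|\sum_{s<m}(\mathbf 1\{U_s\le u\}-u)\Bigr|.$$
This variable is independent of the history and of $U_m$. The error probability $e_m$ thus satisfies
$$e_m\le\mathbb E\bigl[\min\{d_m/m,\ell_m\}\,\mathbf 1\{|G_m|\le d_m\}\bigr].\tag{12}$$
In particular, $e_m\le\sqrt{u/m}$.

Put $\tau=uT$. If $\tau<64$, the last bound sums to at most 16. Otherwise let $m_0=T\tau^{-1/3}\le T/4$. Decisions $m<1/u$ contribute at most 2 errors in expectation. By Lemma 4.6, decisions $m>T/2$ contribute at most $C$.

For $m_0<m\le T/2$, Lemma 4.6 and (12) give
$$e_m\le C\bigl(\sqrt T\,m^{-3/2}+T^{3/2}u^{-1/2}m^{-3}\bigr).$$
These terms sum to at most $C\tau^{1/6}$.

Finally, suppose that $1/u\le m\le m_0$. Set
$$g_s=G_s/s,\qquad \vartheta=\tfrac14\sqrt{m/u}\le m/4,\qquad m_1=\lceil\sqrt T(m/u)^{1/4}\rceil .$$
Then $m\le m_1\le T/2$. Lemma A.5 shows that $|g_s|$ is unlikely to fall far as time passes:
$$\mathbb E[e^{-\vartheta|g_m|}]\le e^{1/8}\,\mathbb E[e^{-\vartheta|g_{m_1}|/2}].\tag{13}$$
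Integrating the probability bound of Lemma 4.6 at $m_1$, we bound the right side by
$$C\,\frac{m_1/\vartheta+T/m_1}{\sqrt{uT}}\le C(mu)^{-1/4}.$$
Since $mu\ge1$, the binomial moment generating function gives $\mathbb E[d_me^{\vartheta d_m/m}]\le C\sqrt{mu}$. Using $\mathbf 1\{|G_m|\le d_m\}\le e^{\vartheta d_m/m}e^{-\vartheta|g_m|}$ in (12), we get $e_m\le Cu^{1/4}m^{-3/4}$. These terms sum to at most $C(um_0)^{1/4}=C\tau^{1/6}$. Q.E.D.

*Proof of Theorem 3.4.* Part (a) follows by weighting Proposition 4.5 by $p_{k+1}-p_k$ and summing over cuts.

For (b), fix a policy and a placement of total $T$. Let $\ell$ be the number of rejections, and pair each rejected order with an unused unit. Let $X_k$ count the crossings of cut $k$, treating these pairs as shipments. Put
$$r_k=\mathbb E[X_k]-\min_a\mathbb E|Z_{\le k}-a|\ \ge0 .$$
Since $c_{\max}\ge2$ and the line has length less than one,
$$\mathrm{Reg}(\kappa,\pi)\ge\frac1J\sum_kr_k+\mathbb E[\ell].$$

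Let $w=\lceil JT^{-1/3}\rceil$ and $\epsilon=w/J$, so that $T^{-1/3}\le\epsilon\le T^{-1/3}+1/J$. For $J/4\le k\le J/2$, merge the locations into three groups separated by cuts $k$ and $k+w$. Give the merged network distances $1,1,2$ and lost-sale cost 3.

Our policy induces a randomized policy on this network, with cost at most $X_k+X_{k+w}+3\ell$. The middle group has probability $\epsilon$, and the outer groups have probability at least $1/4$. Theorem 3.1(a) gives
$$r_k+r_{k+w}+3\,\mathbb E[\ell]\ge\alpha\epsilon^{-1/2}$$
with an absolute constant $\alpha$. Averaging over the at least $J/5$ choices of $k$ yields $\mathrm{Reg}(\kappa,\pi)\ge\alpha\epsilon^{-1/2}/10$. Q.E.D.

## 5. Conclusion

In every balanced metric network with at least three locations, choosing the placement reduces the worst-case order of the regret to $\min\{T^{1/6},\lambda_{\min}^{-1/2}\}$, and no policy reduces it further. Score-based fulfillment attains this order from a placement that requires only mean demand. On a line, the $T^{1/6}$ guarantee holds uniformly in the number of locations.

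We have not determined the sharp dependence on $J$ for general metrics. The factor $J^{10}$ is not optimized, and the bound of Arlotto et al. (2024) remains better when all regions are about equally likely. Our minimum-inventory results also leave open budgets that differ from $T$ by an amount of order $\sqrt T$.

## Appendix A: Additional Lemmas for Section 4

**Lemma A.1.** *Inequality (2) holds.*

*Proof.* Write $\xi=\delta^T$. We first couple $\xi$ with a copy $\xi'$ so that $\mathbb E[\Phi(\xi+\xi')]\le4\bar cJ$.

Let $N_j=T-\sum_{i<j}Z_i$ and $q_j=\lambda_j/\sum_{i\ge j}\lambda_i$. Given the earlier coordinates, $Z_j$ is binomial with parameters $(N_j,q_j)$. With $\eta_j=Z_j-q_jN_j$, we have
$$\xi=\sum_{j<J}\eta_jh_j,\qquad h_j=\mathbf e_j-\frac{\sum_{i>j}\lambda_i\mathbf e_i}{\sum_{i>j}\lambda_i},\qquad \Phi(h_j)\le\bar c .$$

Goldstein (2010) proves that a sum of independent centered variables $X_i$ is within Wasserstein-1 distance $\sum\mathbb E|X_i|^3/\sum\mathbb E[X_i^2]$ of the centered normal law with the same variance. For a centered binomial variable, this distance is at most one.

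Construct the two copies one coordinate at a time. Centered normal laws are symmetric, so at each step we can couple $\eta_j$ and $\eta_j'$ with
$$\mathbb E|\eta_j+\eta_j'|\le2+\mathbb E\bigl|\sqrt{N_j}-\sqrt{N_j'}\bigr|\le4 .$$
The last step uses $\mathbb E|\sqrt{N_j}-\sqrt{\mathbb EN_j}|\le\sqrt{\mathrm{Var}(N_j)/\mathbb EN_j}\le1$. This gives the desired coupling.

Let $y=\kappa-\lambda T$. Because $\Phi$ is a norm, the coupling implies $\mathbb E[\Phi(\xi+y)]\le\mathbb E[\Phi(\xi-y)]+4\bar cJ$. Also, $\Phi(\xi-y)+\Phi(\xi+y)\ge2\max\{\Phi(\xi),\Phi(y)\}$. Therefore
$$\mathbb E[F(\kappa,Z)]\ge\mathbb E[\max\{\Phi(\xi),\Phi(y)\}]-2\bar cJ .$$
Subtracting $\mathbb E[F(\kappa^{\rm pr},Z)]\le\mathbb E[\Phi(\xi)]+\bar cJ$ proves (2). Q.E.D.

**Lemma A.2.** *Inequality (4) holds.*

*Proof.* By the de Moivre–Laplace local limit theorem, for each fixed $K$, a binomial law with sufficiently large standard deviation $s$ gives mass at least $\alpha_K/s$ to each integer within $Ks$ of its mean.

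Reveal the demands of regions $J,J-1,\dots,2$ in this order. Suppose that the coordinates revealed so far lie in their intervals. The next demand is then conditionally binomial, with mean within $O(\sigma)$ of its unconditional mean.

For $j\ge3$, its standard deviation has order $\sigma$, so it falls in its interval with probability bounded away from zero. For $j=2$, its standard deviation has order $\sqrt T\ge\sigma$, so the probability is at least $\alpha\sigma/\sqrt T=\alpha\sqrt\epsilon$. Since $\sigma\ge1/\epsilon$, these estimates apply for all small $\epsilon$. Multiplying them proves (4). Q.E.D.

**Lemma A.3.** *Properties (F1)–(F6) hold.*

*Proof.* Decompose $x(b')-x(b)$ into signed paths and cycles that agree with it in sign on every arc. A cycle could be added to $x(b)$ or subtracted from $x(b')$. One of these operations would strictly improve the pair (cost, weight), so no cycle occurs. The paths have total value $\|b-b'\|$, which proves (F1).

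For (F2), any better flow for $b-\partial e$, with one unit added on $e$, would improve on $x(b)$.

For (F3), complementary slackness shows that $x(b)+f$ is optimal for $b+\partial f$. It has the same support as $x(b)$, so the two problems have the same optimal prices.

Next let $d=\nu(b')-\nu(b)$, and let $S=\{i\in V:d_i>a\}$ be a nonempty proper subset of $V$. We claim that
$$(b'-b)(S)>0.\tag{14}$$
For small $\eta>0$, consider $\nu(b)+\eta\mathbf 1_S$ and $\nu(b')-\eta\mathbf 1_S$. Every coordinate difference of either vector lies between its values under $\nu(b)$ and $\nu(b')$. Both vectors are thus feasible after subtracting a constant to restore $\nu_\bullet=0$. Optimality gives $b(S)\le0\le b'(S)$. If both were equalities, both perturbed vectors would be optimal, and one would be lexicographically larger than the selected maximizer. This proves (14).

If $b'-b=sv_k$ with $s>0$, then (14) forces every such $S$ to contain $k$ and exclude 1. Hence $d_1=\min_id_i$ and $d_k=\max_id_i$, which proves (F4). The case $s<0$ follows by exchanging $b$ and $b'$.

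For (F5), suppose that $b'-b=rv_k\pm p$ and $d_k<d_1$. The set $S=\{i:d_i>d_k\}$ then satisfies $(b'-b)(S)=-r\pm p(S)\le0$, contradicting (14). Both inequalities in (F5) follow.

For (F6), condition on $N=X_1+X_k$ and on the other coordinates. Then $X_k$ is binomial with parameters $N$ and $p_k=\lambda_k/(\lambda_1+\lambda_k)\le1/2$. Its point masses are at most $C/\sqrt{p_k(N+1)}$.

By (F5), $\psi_k$ is nondecreasing along $v_k$, and its range has length at most $2c_{\max}$. The sum of $\mathrm{osc}_k(b+X,r)$ over all possible values of $X_k$ is therefore at most $4c_{\max}\lceil r\rceil$. Finally, $\mathbb E[1/(N+1)]\le1/(q(\lambda_1+\lambda_k))$, and Jensen's inequality gives (F6). Q.E.D.

**Lemma A.4.** *In the proof of Lemma 4.6, $\mathbb E[\Lambda_B^2]\le C(T/m)^2$.*

*Proof.* For $r\ge0$, let $h_r=2^rT/m^2$ and $Q_r=\sup_{|v-u|\le h_r}|S_B(v)-S_B(u)|$. Note that $Th_r\ge1$.

On each side of $u$, condition on the number $N$ of sample points within distance $h_r$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their maximal discrepancy from the conditional mean has sixth moment at most $CN^3$. Together with the moments of the binomial variable $N$, this gives $\mathbb E[Q_r^6]\le C(Th_r)^3$.

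Split the supremum defining $\Lambda_B$ into dyadic ranges, and use $((Q-a)^+)^2\le Q^6/a^4$. We obtain
$$\mathbb E[\Lambda_B^2]\le C\Bigl(1+\mathbb E[Q_0^2]+\sum_{r\ge1}\frac{\mathbb E[Q_r^6]}{(mh_r/8)^4}\Bigr)\le C\frac{T^2}{m^2}\sum_{r\ge0}2^{-r}.$$
Q.E.D.

**Lemma A.5.** *Inequality (13) holds.*

*Proof.* Fix $s$ with $m<s\le m_1$. Let $I_s=H_s-H_{s-1}\in\{0,1\}$, and let $\mu_s$ be its mean conditional on the history $\mathcal F_s$ before decision $s$. By (11), $\mu_s$ lies between $u$ and $H_s/s$. In particular, $\mu_s\le u+|g_s|$. We have
$$g_{s-1}=g_s+\frac{H_s/s-\mu_s}{s-1}-\frac{I_s-\mu_s}{s-1},$$
and the middle term is zero or has the sign of $g_s$. Thus $|g_{s-1}|\ge|g_s|\pm(I_s-\mu_s)/(s-1)$, with a sign determined by $\mathcal F_s$.

For $0\le\vartheta'\le\vartheta$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\mathbb E[e^{-\vartheta'|g_{s-1}|}\mid\mathcal F_s]\le\exp\Bigl(-\vartheta'|g_s|+\frac{\vartheta^2(u+|g_s|)}{(s-1)^2}\Bigr).$$
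Iterate from $s=m+1$ to $m_1$, starting with $\vartheta'=\vartheta$. The coefficient of $|g|$ decreases in total by at most $2\vartheta^2/m\le\vartheta/2$. The accumulated factor is at most $\exp(2u\vartheta^2/m)=e^{1/8}$. This proves (13). Q.E.D.
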